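# A Sharp Limit on Discontinuous Local Functions for Distributed Stochastic Approximation With Expanding Truncations Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed stochastic approximation algorithm with expanding truncations (DSAAWET) of Lei and Chen seeks a root of the average of local functions on $\mathbb R^l$. Its convergence theorem requires these functions to be continuous, whereas the centralized algorithm needs only measurability and local boundedness. We determine how far continuity can be relaxed for independent Gaussian noise and power step sizes, keeping the original Lyapunov and network conditions. Let $\mathcal N(\delta)$ count the disjoint balls of radius at least $\delta$, in a bounded region, on which the mean oscillation of the local functions exceeds a fixed level. If $\mathcal N(\delta)=o(\log^2(1/\delta))$ for every region and level, the estimates reach consensus and approach the root set almost surely. This rate is sharp. In every dimension and on every admissible network of at least two agents, there are local functions, continuous except at one point and with $\mathcal N(\delta)=O(\log^2(1/\delta))$, for which the estimates converge to a non-root with positive probability. The truncations cease already when $\mathcal N(\delta)=O(\delta^{-1}\log^{-3}(1/\delta))$. For $l\ge2$ and a fixed network, an example with $\mathcal N(\delta)=O(\delta^{-1})$ has infinitely many truncations almost surely.

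**Index Terms**

Distributed stochastic approximation, expanding truncations, discontinuous regression function, mean oscillation, counterexample.

## I. INTRODUCTION

### A. Background and Motivations

In distributed root-seeking, each agent of a network observes its own function in noise, and the agents look together for a root of the average function [1], [3]. With a single agent, the stochastic approximation algorithm with expanding truncations (SAAWET) handles measurable, locally bounded functions under a Lyapunov condition [2]. Lei and Chen [1] extended it to networks and proved convergence for continuous local functions. The concluding remarks of an early version of [1] ask whether continuity can be removed. The revised version still assumes it.

The difficulty is that the agents evaluate their functions at slightly different points. Discontinuities that cancel in the sum need not cancel in the algorithm.

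The usual tool for discontinuous recursions is a differential inclusion [4], which has been applied to decentralized nonsmooth optimization in [5], [6]. In [6], bounded iterates are shown to follow the inclusion obtained by averaging the local set-valued maps. That inclusion may have equilibria that are not roots of the average function, and it does not say whether the algorithm stops at them.

For a single agent the noise distribution is known to matter. Noise with a density leads to Filippov solutions [7]. Gaussian noise prevents the subgradient method on a definable objective from converging to a prescribed point that is not limiting-critical [8]. These are the closest results known to us. They give no regularity threshold, and they do not address the stability of DSAAWET.

We show that continuity cannot simply be removed, even under Gaussian noise. In the scalar counterexample the local costs are everywhere differentiable and their sum is quadratic. For Gaussian noise and power step sizes, we also locate the boundary. In terms of a count $\mathcal N(\delta)$ of oscillations at resolution $\delta$, convergence to the root set is first lost at order $\log^2(1/\delta)$ in every dimension. For $l\ge 2$, finiteness of the number of truncations is lost at order $1/\delta$, up to logarithmic factors.

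The square of the logarithm has a simple source. Oscillations of wavelength comparable to the step size $\gamma$ can push the agents against the average function. About $\log(1/\gamma)$ of them make a barrier that withstands the noise for polynomially many steps, and a new barrier is needed at each of the $\log(1/\delta)$ scales.

Several ideas are borrowed. Transport by oscillations of zero mean is the ratchet effect of physics [10], and our barrier estimate is an exponential drift argument in the manner of [11]. The convergence proof uses the level-crossing argument of [1], [2] and an analogue of the scale function of a one-dimensional diffusion.

Section II defines the algorithm and the oscillation count, and Section III states the results. The convergence theorem is proved in Section IV and the counterexamples are constructed in Section V, with the longer estimates in the Appendices. Section VI concludes.

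### B. Notations

Norms are Euclidean, $\mathbb B(x,r)$ is an open ball, $|U|$ is Lebesgue measure, $I_E$ is an indicator, and $\mathbf 1$ is the vector of ones. The network at time $k$ is a nonnegative matrix $W(k)=[\omega_{ij}(k)]_{i,j=1}^N$. Agent $j$ is a neighbor of $i$, and $(j,i)$ is an edge, when $\omega_{ij}(k)>0$. The letter $C$ denotes constants that may change from line to line.

## II. DSAAWET AND THE OSCILLATION COUNT

### A. Problem formulation and algorithm

Let $f_i:\mathbb R^l\to\mathbb R^l$, $f=\frac1N\sum_{i=1}^N f_i$, and $J=\{x:f(x)=0\}$. Agent $i$ keeps an estimate $x_{i,k}$, with deterministic initial value, and a counter $\sigma_{i,k}$, with $\sigma_{i,0}=0$. It observes
$$O_{i,k+1}=f_i(x_{i,k})+s\xi_{i,k+1}.$$

Fix $x^*\in\mathbb R^l$ and positive bounds $M_m\uparrow\infty$ with $M_0\ge\|x^*\|$. Let $\hat\sigma_{i,k}$ be the largest counter among the neighbors of $i$ at time $k$. One step of DSAAWET [1] is as follows.

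1) If $\sigma_{i,k}<\hat\sigma_{i,k}$, put $x'=x^*$. Otherwise put $x'=\sum_j\omega_{ij}(k)x_{j,k}+\gamma_kO_{i,k+1}$, where $x_{j,k}$ is replaced by $x^*$ whenever $\sigma_{j,k}<\hat\sigma_{i,k}$.

2) If $\|x'\|\le M_{\hat\sigma_{i,k}}$, put $(x_{i,k+1},\sigma_{i,k+1})=(x',\hat\sigma_{i,k})$. Otherwise the agent is *truncated*, and $(x_{i,k+1},\sigma_{i,k+1})=(x^*,\hat\sigma_{i,k}+1)$.

In particular, an agent whose counter has just increased is at $x^*$.

Write $X_k$, $\xi_k$, and $F(X_k)$ for the vectors stacking $x_{i,k}$, $\xi_{i,k}$, and $f_i(x_{i,k})$. Let $x_k$ and $\bar\xi_k$ be the averages over the agents, and put $X_{\perp,k}=X_k-\mathbf 1\otimes x_k$.

### B. The oscillation count and examples

The mean oscillation of the local functions on a ball $U$ is
$$\operatorname{osc}(U)=|U|^{-2}\int_U\int_U\sum_{i}\|f_i(y)-f_i(y')\|\,dy\,dy'.$$
Define $\mathcal N_{\varepsilon,R_0}(\delta)$ to be the largest number of pairwise disjoint balls $U\subset\mathbb B(0,R_0)$ that have radius at least $\delta$ and satisfy $\operatorname{osc}(U)>\varepsilon$.

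The count is bounded in $\delta$ for continuous functions, and more generally for functions of locally vanishing mean oscillation [12]. For $l=1$ it is also bounded for functions with finite one-sided limits everywhere, since these are locally uniform limits of step functions.

If the $f_i$ are locally Lipschitz off the origin, then
$$\mathcal N_{\varepsilon,R_0}(\delta)\le 3^l+C\varepsilon^{-l}\sum_i\int_{\delta\le\|x\|\le R_0}\|\nabla f_i\|^l\,dx.\tag{1}$$
Indeed, at most $3^l$ of the balls meet $\mathbb B(0,\delta)$. On each of the others, the Poincaré and Hölder inequalities give $\operatorname{osc}(U)^l\le C\sum_i\int_U\|\nabla f_i\|^l$. For example, the scalar function $\sin(|\log|x||^\beta)$, $\beta\ge1$, has count $O(\log^\beta(1/\delta))$.

## III. MAIN RESULTS

### A. Assumptions

**A1** $\gamma_k=\gamma_0(k+1)^{-a}$, where $\gamma_0>0$ and $0<a\le1$.

**A2** $J\neq\emptyset$, and there is a $C^1$ function $v:\mathbb R^l\to\mathbb R$ such that
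$$\sup_{r_1\le\operatorname{dist}(x,J)\le r_2}f(x)^T\nabla v(x)<0\qquad\text{for all }0<r_1\le r_2 .$$
The set $v(J)$ is nowhere dense, and $v(x^*)<\inf_{\|x\|=c_0}v(x)$ for some $c_0>\|x^*\|$.

**A3** The $f_i$ are Borel measurable and locally bounded.

**A4** The $W(k)$ are deterministic and doubly stochastic, with positive diagonals and all positive entries at least $\eta>0$. The edges that occur infinitely often form a strongly connected digraph, and each of them occurs in every $B$ consecutive steps.

**A5** $s>0$, and the $\xi_{i,k}$ are independent standard Gaussian vectors.

Conditions A2 and A4 are those of [1]. Conditions A1 and A5 are special cases of its step-size and noise conditions, and they cover its numerical example.

By [9, Proposition 1], A4 gives constants $c\ge1$ and $0<\rho<1$ with
$$\|W(m-1)\cdots W(k)-\tfrac1N\mathbf 1\mathbf 1^T\|\le c\rho^{m-k},\qquad m\ge k.\tag{2}$$
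A counter value crosses each recurring edge within $B$ steps. So, with $L=B(N-1)$,
$$\sigma_{j,k+L}\ge\sigma_{i,k}\qquad\text{for all }i,j,k.\tag{3}$$

### B. Convergence theorem and its sharpness

**Theorem 3.1:** Assume A1–A5.

i) Suppose that $\sum_n n2^{-n}\mathcal N_{\varepsilon,R_0}(2^{-n})<\infty$ for all $\varepsilon,R_0>0$. Then almost surely there are finitely many truncations, $X_{\perp,k}\to0$, and either $\operatorname{dist}(x_k,J)\to0$ or $x_k$ converges to a point outside the closure $\bar J$.

ii) Suppose that $\mathcal N_{\varepsilon,R_0}(\delta)=o(\log^2(1/\delta))$ as $\delta\to0$, for all $\varepsilon,R_0>0$. Then, in addition, $\operatorname{dist}(x_k,J)\to0$ almost surely.

**Theorem 3.2:** Let $l\ge1$ and $N\ge2$, and assume A1, A4, and A5. There are local functions with the following properties.

i) They are locally Lipschitz off the origin, and they satisfy A3 and, for every $x^*$, A2. The set $J$ is a single point different from the origin.

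ii) $\mathcal N_{\varepsilon,R_0}(\delta)=O(\log^2(1/\delta))$ for all $\varepsilon,R_0>0$.

iii) For all initial values, $x^*$, and $\{M_m\}$,
$$P(x_{i,k}\to0\text{ for all }i)>0 .$$

For $l=1$ one has $f_i=-c_i'$, where the costs $c_i$ are differentiable everywhere, are $C^\infty$ off the origin, and have average $(x-b)^2/2$ for some $b>0$.

**Theorem 3.3:** Let $l\ge2$ and $N\ge2$. Assume A1, A5, and A4 with $W(k)\equiv W$. There are bounded local functions satisfying A3 and, for every $x^*$, A2, such that $\mathcal N_{\varepsilon,R_0}(\delta)=O(1/\delta)$ for all $\varepsilon,R_0>0$ and
$$P(\sigma_{i,k}\to\infty\text{ for all }i)=1$$
for all initial values, $x^*$, and $\{M_m\}$.

**Remark 3.4:** Centralized SAAWET, applied to $f$, converges to the root in both counterexamples [2]. The failures are caused by distributing the problem.

**Remark 3.5:** Take $N=2$ and $f_{1,2}(x)=1-x\pm2\operatorname{sign}x$. The average of the local Filippov sets at the origin is $[-1,3]$, so the associated inclusion has a false equilibrium there. Nevertheless, Theorem 3.1 gives $x_{i,k}\to1$ almost surely. In contrast, the algorithm does stop at the false equilibrium of Theorem 3.2.

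## IV. PROOF OF THEOREM 3.1

The proof has three parts.

1) Where the mean oscillation is small, the noise makes the average estimate behave like a centralized recursion.

2) The remaining places are too few to let $v$ increase, so the truncations cease.

3) Under the hypothesis of ii), infinitely many scales contain no barrier, which excludes false limits.

### A. Preliminary estimates

Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and
$$\hat X_{k+1}=(W(k)\otimes I)X_k+\gamma_k(F(X_k)+s\xi_{k+1}).$$
We call $X_{k+1}=\hat X_{k+1}$ the *free recursion*. Step $k$ is *regular* if all counters at times $k$ and $k+1$ have one common value. DSAAWET follows the free recursion at regular steps.

Put $\rho_1=\sqrt\rho$ and $Y_k=1+\sum_{j=1}^k\rho_1^{k-j}\|\xi_j\|$. Suppose the free recursion holds, with $\|f_i(x_{i,j})\|\le H$, for $k\le j<m$. Then (2) and $\gamma_j\le(1+m-j)\gamma_m$ give
$$\|X_{\perp,m}\|\le c\rho^{m-k}\|X_{\perp,k}\|+C_H\gamma_mY_m.\tag{4}$$

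If $U_j$ is adapted and $E[\exp U_{j+1}\mid\mathcal F_j]\le1$ for $j\ge k$, the maximal inequality for nonnegative supermartingales gives
$$P\Big(\sup_{m>k}\sum_{j=k}^{m-1}U_{j+1}\ge t\;\Big|\;\mathcal F_k\Big)\le\exp(-t).\tag{5}$$

Almost surely, for every $\theta>0$, all large $k$, and all $m>k$,
$$\begin{gathered}Y_k\le\log k,\qquad\sum_{j=k}^{m-1}Y_j\le C(m-k+\log k),\\ \Big\|\sum_{j=k}^{m-1}\gamma_js\bar\xi_{j+1}\Big\|\le\gamma_k\big(\theta(m-k)+C_\theta\log k\big).\end{gathered}\tag{6}$$
The first bound follows from $\|\xi_k\|=O(\sqrt{\log k})$. The others follow from (5) with $t=2\log k$ and the Borel–Cantelli lemma. For the second, use $U_{j+1}=\|\xi_{j+1}\|-\log E\exp\|\xi_1\|$. For the third, use $\pm\lambda(\gamma_j/\gamma_k)\bar\xi_{j+1}-\lambda^2/2$ in each coordinate, with $\lambda$ small.

For martingale differences $U_j$ with bounded second moments, martingale convergence and Kronecker's lemma give
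$$\sum_{j<k}\gamma_jU_{j+1}=o\Big(\sum_{j<k}\gamma_j\Big)\quad\text{a.s.}\tag{7}$$

For $X=(x_1,\dots,x_N)$ with average $x$, define
$$\operatorname{err}(X)=\frac1N\sum_i\|f_i(x_i)-f_i(x)\|.$$

**Lemma 4.1:** Given $H,R,\theta>0$, there are $Q\ge1$ and $\varepsilon>0$ with the following property. If $Q\gamma_k\le\delta<2Q\gamma_k$, then $P(\operatorname{err}(\hat X_{k+1})>\theta\mid\mathcal F_k)\le\theta$ on the event
$$\max_i\|f_i(x_{i,k})\|\le H,\qquad\|X_{\perp,k}\|\le R\gamma_k,\qquad\operatorname{osc}(\mathbb B(x_k,\delta))\le\varepsilon.\tag{8}$$

*Proof:* Given $\mathcal F_k$, the $N$ components of $\hat X_{k+1}$ and their average are Gaussian. Their densities are at most $C\gamma_k^{-l}$, and their means lie within $(R+H)\gamma_k$ of $x_k$. Choose $Q$ so that all of them lie in $\mathbb B(x_k,\delta)$ except with probability $\theta/2$.

Compare each $f_i$ with its mean on this ball. The expectation of $\operatorname{err}(\hat X_{k+1})$, restricted to the event that all these points lie in the ball, is then at most $CQ^l\varepsilon$. Take $\varepsilon$ small and apply Markov's inequality. ∎

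Given $Q$, $\varepsilon$, and $R_0$, define the time blocks and bad sets
$$\mathcal I_n=\{k:Q\gamma_k\le2^{-n}<2Q\gamma_k\},\qquad\mathcal B_n=\{x:\|x\|\le R_0,\ \operatorname{osc}(\mathbb B(x,2^{-n}))>\varepsilon\}.$$
On $\mathcal I_n$ the step size varies by a factor of at most $2$, and $\log k=O(n)$. Taking a maximal disjoint family of balls of radius $2^{-n}$ centered in $\mathcal B_n$ shows that
$$\mathcal B_n\text{ is covered by at most }\mathcal N_{\varepsilon,R_0+1}(2^{-n})\text{ balls of radius }2^{1-n}.\tag{9}$$

For $k\in\mathcal I_n$, we say that a *failure* occurs at $k+1$ if (8) holds with $\delta=2^{-n}$ and yet $\operatorname{err}(\hat X_{k+1})>\theta$. A failure has conditional probability at most $\theta$.

### B. Boundedness of truncation numbers

Call a sequence of time intervals $[k_p,m_p]$ *admissible* if $k_p\to\infty$, $X_{\perp,k_p}\to0$, the steps $k_p,\dots,m_p-1$ are regular, and the averages $x_j$ are uniformly bounded on these intervals.

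By induction on $j$, (4) and (6) show that $X_{\perp,j}$ and the increments of $x_j$ tend to zero uniformly on admissible intervals. In particular, their subintervals are admissible.

**Lemma 4.2:** Under the hypothesis of Theorem 3.1 i), the following holds almost surely. Every $x^\circ\notin\bar J$ has constants $r^\circ,\kappa^\circ>0$ such that
$$v(x_{m_p})-v(x_{k_p})\le-\kappa^\circ\|x_{m_p}-x_{k_p}\|+o(1)$$
for all admissible intervals on which $x_j\in\mathbb B(x^\circ,r^\circ)$.

*Proof:* See Appendix A.

*Proof of Theorem 3.1 i):* First, no admissible intervals satisfy
$$v(x_{k_p})\le v_1<v_2\le v(x_{m_p})\quad\text{for all }p.\tag{10}$$
Suppose some do. As $v(J)$ is nowhere dense, we may increase $v_1$ so that it lies outside the closure of $v(J)$. Move $k_p$ to the last time before $m_p$ at which $v(x_j)\le v_1$. Along a subsequence, $x_{k_p}\to x^\circ$ with $v(x^\circ)=v_1$, so $x^\circ\notin\bar J$.

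Choose $r<r^\circ$ with $v<v_2$ on $\mathbb B(x^\circ,r)$. The path leaves this ball by time $m_p$. At the first exit, Lemma 4.2 gives $v\le v_1-\kappa^\circ r+o(1)$. This contradicts the choice of $k_p$.

Second, the counters are bounded. Otherwise, let $\tau_m<\infty$ be the first time at which some counter equals $m$. We claim that, for large $m$ and throughout $[\tau_m,\tau_m+L]$, no counter exceeds $m$ and all agents with counter $m$ are within $o(1)$ of $x^*$.

This follows by induction over the $L$ steps. An agent with a smaller counter cannot pass $m$ in one step, and it is at $x^*$ when it reaches $m$. An agent with counter $m$ averages points within $o(1)$ of $x^*$ and adds an innovation of size $o(1)$, so it is not truncated.

By (3), all counters equal $m$ at $k_m=\tau_m+L$, and $X_{k_m}\to\mathbf 1\otimes x^*$. Let $t_m$ be the first $t\ge k_m$ such that $\|x_t\|>c_0$ or step $t$ is not regular. It is finite because $\tau_{m+1}<\infty$.

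The intervals $[k_m,t_m-1]$ are admissible. Hence all components of $X_{t_m}$ and $\hat X_{t_m+1}$ have norm at most $c_0+o(1)<M_m$, and step $t_m$ is regular. It follows that $\|x_{t_m}\|\to c_0$. By A2, the intervals $[k_m,t_m]$ satisfy (10) for large $m$, a contradiction.

Thus all late steps are regular, $X_k$ is bounded, and $X_{\perp,k}\to0$ by (4). Since (10) is impossible, $v(x_k)$ converges.

Finally, suppose $x^\circ\notin\bar J$ is a cluster point of $x_k$ but not its limit. Then the path infinitely often goes from within $o(1)$ of $x^\circ$ to the outside of a fixed ball $\mathbb B(x^\circ,r)$ with $r<r^\circ$. By Lemma 4.2, each such passage lowers $v$ by at least $\kappa^\circ r-o(1)$. This contradicts the convergence of $v(x_k)$. ∎

### C. Exclusion of false limits

The next lemma is where the square of the logarithm enters.

**Lemma 4.3:** Assume the hypothesis of Theorem 3.1 ii). Fix $\varepsilon,R_0,\beta>0$ and a unit vector $e$. For infinitely many $n$, no interval of length $n2^{-n}$ contains more than $\beta n$ points of $e^T\mathcal B_n$ that are mutually at least $2^{1-n}$ apart.

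*Proof:* Suppose not. Then for each large $n$ there are more than $\beta n$ balls of radius $2^{-n}$ and oscillation above $\varepsilon$ whose projections on $e$ are disjoint. These projections lie in an interval $T_n$ of length $(n+2)2^{-n}$.

Fix an integer $q$ with $2/q+4\cdot2^{-q}\le\beta/2$. For large $m$, consider the scales $n=m,m+q,m+2q,\dots$ below $2m$. Discard a ball of scale $n$ if its projection meets $T_{n'}$ for one of these scales $n'>n$.

One interval $T_{n'}$ meets at most $2+2m2^{n-n'}$ projections of scale $n$. So the number of balls discarded at each scale is at most
$$2m/q+4m2^{-q}\le\beta m/2.$$
The remaining balls, over all these scales, are pairwise disjoint. Therefore $\mathcal N_{\varepsilon,R_0+1}(2^{-2m})\ge\beta m^2/(2q)$ for all large $m$, contrary to the hypothesis. ∎

**Lemma 4.4:** Under the hypothesis of Theorem 3.1 ii), the probability that $x_k$ converges to a point outside $\bar J$ is zero.

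*Proof:* See Appendix B.

The hypothesis of ii) implies that of i), so Lemma 4.4 completes the proof of Theorem 3.1.

## V. COUNTEREXAMPLES

Write $x=(z,r)\in\mathbb R\times\mathbb R^{l-1}$. For $l=1$ the component $r$ is absent and $\|r\|=0$. Put
$$u=(1,-1,0,\dots,0)^T\in\mathbb R^N,\qquad h_0=0,\qquad h_{k+1}=W(k)h_k+u .$$
Then $\mathbf 1^Th_k=0$, and $\|h_k\|\le\sqrt2c/(1-\rho)$ by (2). Since $\|h_k-u\|\le\|h_{k-1}\|$,
$$u^Th_k\ge1+\tfrac12\big(\|h_k\|^2-\|h_{k-1}\|^2\big).\tag{11}$$
Thus opposite constant inputs keep agent 1 ahead of agent 2 on time average, on every network satisfying A4.

### A. A periodic function that moves the agents backwards

Let $0<d<1$. Choose a smooth $2\pi$-periodic $\chi\ge0$ such that every Gaussian variable $y$ with standard deviation $d^2$ satisfies
$$P(\chi(y)\ne0)\le2d^4,\qquad E\chi(y)\le2,\qquad\big|E(\chi(y)-1)(\tfrac12\sin2y-\sin y)\big|\le d^2.\tag{12}$$
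To obtain it, take a smooth $2\pi$-periodic $\chi_0\ge0$ of mean one that is nonzero on at most a fraction $d^4$ of its period. Put $\chi(y)=\chi_0(My)$ for a large integer $M$. Integration by parts shows that replacing $\chi$ or $I_{\{\chi\neq0\}}$ by its mean changes the expectations in (12) by $O(1/M)$, uniformly in $Ey$.

Define
$$g(y)=d+d^2\sin y+d^2\chi(y)\big(\tfrac12\sin2y-\sin y\big).$$
Agent 1 will receive $g$ and agent 2 will receive $-g$. The first term separates them, and the second locks their common phase. The third produces rare large jumps whose mean, at the locked phase, points backwards.

**Lemma 5.1:** Let $\varphi\in\mathbb R$ and $Z\in\mathbb R^N$, and let $\xi$ be standard Gaussian in $\mathbb R^N$. Put $y=\varphi\mathbf 1+dh_k+Z+d^2\xi$ and
$$\Delta=\tfrac1N\big(d^2\mathbf 1^T\xi+g(y_1)-g(y_2)\big),\qquad V=d^2\|\xi\|+|g(y_1)-d|+|g(y_2)-d| .$$
There is $C_0$, depending only on $N,c,\rho$, such that $EV\le C_0d^2$ and
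$$E\big[\Delta-2\sin(\varphi+\Delta)+2\sin\varphi\big]\le-\frac{d^3}{N}u^Th_k+C_0d^2(\|Z\|+d^2).$$

*Proof:* The bound on $EV$ follows from $E\chi(y_i)\le2$. By (12), $Eg(y_i)=d+\frac12d^2E\sin2y_i+O(d^4)$. Taylor expansion then gives
$$E\Delta=\frac{d^3}{N}(u^Th_k)\cos2\varphi+O\big(d^2(\|Z\|+d^2)\big).$$

Outside an event of probability at most $4d^4$, $\Delta$ equals
$$\Delta'=\frac{d^2}N(\mathbf 1^T\xi+\sin y_1-\sin y_2).$$
Since the sine is bounded and $E\Delta'^2=O(d^4)$,
$$\begin{aligned}E\sin(\varphi+\Delta)-\sin\varphi&=\cos\varphi\,E\Delta'+O(d^4)\\&=\frac{d^3}{N}(u^Th_k)\cos^2\varphi+O\big(d^2(\|Z\|+d^2)\big).\end{aligned}$$
Now use $\cos2\varphi-2\cos^2\varphi=-1$. ∎

### B. Proof of Theorem 3.2

Put $A=s/d^2$. For $z\ne0$ define the phase and the local wavelength by
$$\Theta(z)=\frac K2\log^2\Big(1+\frac1{|z|}\Big),\qquad p(z)=\frac1{|\Theta'(z)|}=\frac{|z|(1+|z|)}{K\log(1+1/|z|)},$$
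and set $\Theta(0)=p(0)=0$. Let $\vartheta$ equal $1$ on $[0,2R]$, equal $0$ on $[2R+1,\infty]$, and be linear in between. For $(z,r)\neq0$, define
$$f_i(z,r)=\left(b-z+Au_i\,g(\Theta(z))\,\vartheta\Big(\frac{\|r\|}{p(z)}\Big),\ \ -\frac{A\Gamma\, r}{\max\{\|r\|,p(z)\}}\right).\tag{13}$$
Put $f_i(0)=(b+Au_i\bar g,0)$, where $\bar g$ is the mean of $g$. The oscillation is confined to a thin tube, and the second component draws the agents into that tube.

**Lemma 5.2:** There are positive constants $d,b,\Gamma,R,K$ and $D\ge2$ with the following property. Start the free recursion for (13) at time $k_0$, with all agents within $\gamma_{k_0}$ of $(-1,0)$. With probability tending to one as $k_0\to\infty$, uniformly over such starts,
$$\sup_{i,\;k\ge k_0}\|x_{i,k}\|\le3D\qquad\text{and}\qquad\limsup_{k\to\infty}\max_i z_{i,k}\le0.\tag{14}$$

*Proof:* See Appendix C.

*Property i).* The $f_i$ are locally bounded, and locally Lipschitz off the origin. The oscillating terms cancel in $f$. For $v=\frac12((z-b)^2+\|r\|^2)$,
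$$f^T\nabla v=-(z-b)^2-\frac{A\Gamma\|r\|^2}{\max\{\|r\|,p(z)\}},$$
where the last term is zero at the origin. This expression is continuous, and negative off $J=\{(b,0)\}$. Since $v$ is radially unbounded, A2 holds for every $x^*$.

*Property ii).* On bounded sets $p'$ is bounded, so $\|\nabla f_i\|\le C/(\|r\|+p(z))$ almost everywhere. Integrating first in $r$, the region $|z|\ge\delta/2$ contributes to the integral in (1) at most
$$C\int_{\delta/2}^{R_0}\frac{dz}{p(z)}\le C\,\Theta(\delta/2)=O(\log^2(1/\delta)).$$
In the remaining region $|z|<\delta/2\le\|r\|$, and its contribution is $O(1)$.

*Property iii).* Choose $m$ with $M_m\ge3D$, and then a large $k_0>m+L$. At each step, the candidates $x'$ of the agents with $\sigma_{i,k}=\hat\sigma_{i,k}$ are conditionally independent nondegenerate Gaussian vectors. The other agents are not truncated. Hence the following events occur together with positive probability:

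- the largest counter increases at each of the first $m$ steps;
- no further truncation occurs up to time $k_0$;
- at time $k_0$ all agents are within $\gamma_{k_0}$ of $(-1,0)$.

By (3), all counters then equal $m$. On the further event (14), DSAAWET coincides with the free recursion and $x_k$ does not approach $J$.

By Theorem 3.1 i), all estimates then converge to a common non-root $x^\infty$. If $x^\infty\ne0$, the $f_i$ are continuous there, and (7) gives $x_k/\sum_{j<k}\gamma_j\to f(x^\infty)\ne0$. This contradicts boundedness, so $x^\infty=0$.

*The scalar case.* Integration by parts and the monotonicity of $p$ in $|z|$ give
$$\int_0^z\big(g(\Theta(t))-\bar g\big)dt=O(p(z))=o(|z|).$$
Thus $c_i(z)=b^2/2-\int_0^zf_i$ is differentiable at the origin too, with $c_i'=-f_i$. The average of the $c_i$ is $(z-b)^2/2$. ∎

### C. Proof of Theorem 3.3

Let $h=\lim_k h_k$, so that $u^Th\ge1$ by (11). Fix a unit vector $e\in\mathbb R^{l-1}$, and put $\pi(r)=r/\|r\|$ with $\pi(0)=0$. For a large constant $R$, define
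$$f_i(z,r)=\big(-\tanh z+4Nu_i\,e^T\pi(r),\ \ -I_{\{i=1\}}\pi(r)+6Ru_ie\big).$$
Then $f=(-\tanh z,-\pi(r)/N)$, and A2 holds with $v=\|x\|^2/2$ and $J=\{0\}$.

A ball of small radius $t$ with oscillation above $\varepsilon$ lies within $C_\varepsilon t$ of the axis $r=0$. By comparing volumes, a bounded region contains $O(1/t)$ such disjoint balls with radii in $[t,2t]$. Summing over dyadic $t\ge\delta$ gives the count $O(1/\delta)$.

If the truncations ceased, the estimates would be bounded and would follow the free recursion from some time $k_0$ on. By (3), it therefore suffices to show that the free recursion, started at any time and state, is almost surely unbounded.

Below, bars denote averages over the agents, $C$ does not depend on $R$, and $k$ is large. The constant inputs contribute $6R\gamma_k(h_i+o(1))e$ to the disagreement of agent $i$. Hence, as in (4),
$$\|r_{i,k}-\bar r_k-6R\gamma_kh_ie\|\le C\gamma_kY_k.\tag{15}$$

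Let $E_k=\{\|r_{1,k}\|\ge R\gamma_k\}$. Outside $E_k$, and when $2CY_k\le R$, the point $r_{2,k}$ is within $2R\gamma_k$ of $-6R\gamma_k(u^Th)e$. In that case $-e^T\pi(r_{2,k})\ge\frac12$. Therefore, in all cases,
$$-4e^T\pi(r_{2,k})\ge2-6I_{E_k}-CY_k/R.\tag{16}$$

Put $w_k=\bar r_k+6R\gamma_kh_1e$ and $\psi_k(w)=(\|w\|^2+R^2\gamma_k^2)^{1/2}$. The gradient of $\psi_k$ is $(R\gamma_k)^{-1}$-Lipschitz, so (15) gives
$$\nabla\psi_k(w_k)^T\pi(r_{1,k})\ge\tfrac12I_{E_k}-CY_k/R.\tag{17}$$

Consider
$$\Lambda_k=\bar z_k+4Ne^T\bar r_k-12N\psi_k(w_k).$$
The drift of the first two terms together is at least $\gamma_k(-1-4e^T\pi(r_{2,k}))$. The drift of $w_k$ is $\gamma_k(-\pi(r_{1,k})/N+o(1))$. Use $\psi_{k+1}\le\psi_k$, Taylor's inequality, (16), and (17). The indicators cancel, leaving
$$\Lambda_{k+1}-\Lambda_k\ge\gamma_k\Big(1-\frac CR\big(Y_k+\|\xi_{k+1}\|^2\big)-o(1)+U_{k+1}\Big),$$
where the $U_k$ are martingale differences with bounded second moments.

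By (7), the $\gamma_k$-weighted averages of $U_{k+1}$ tend to zero, and those of $Y_k+\|\xi_{k+1}\|^2$ have upper limit at most $C$. For large $R$ it follows that $\Lambda_k\to\infty$ almost surely. Hence the free recursion is unbounded. ∎

## VI. CONCLUDING REMARKS

Continuity cannot be dropped from the convergence theorem for DSAAWET. Under Gaussian noise and power step sizes it can be replaced by $\mathcal N(\delta)=o(\log^2(1/\delta))$, and here $o$ cannot be replaced by $O$. Sharpness refers to this class of functions: a particular problem with a larger count may still converge.

Two questions are left open. A logarithmic gap remains between Theorem 3.1 i) and Theorem 3.3. Also, for $l\ge2$ the average of the functions (13) is itself discontinuous at the origin, and a larger count may be permissible when the average is Lipschitz.

## APPENDIX A
## PROOF OF LEMMA 4.2

By A2, $\nabla v(x^\circ)\neq0$. Put $e=-\nabla v(x^\circ)/\|\nabla v(x^\circ)\|$. Take an integer $R_0>\|x^\circ\|+1$, and let $H$ bound the $f_i$ on $\mathbb B(0,R_0+1)$.

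By A2 and the continuity of $\nabla v$, there are $0<b\le H$ and $0<r^\circ\le1$ with $e^Tf\ge b$ on $\mathbb B(x^\circ,r^\circ)$. Put
$$\kappa=\frac b{4H},\qquad\Psi(x)=\kappa\|x\|-e^Tx .$$
The function $\Psi$ is subadditive. Shrink $r^\circ$ so that $\|\nabla v-\nabla v(x^\circ)\|\le\frac\kappa2\|\nabla v(x^\circ)\|$ on the ball. For $x,x'$ in the ball we then have
$$v(x')-v(x)\le\|\nabla v(x^\circ)\|\big(\Psi(x'-x)-\tfrac\kappa2\|x'-x\|\big).$$
It remains to prove that $\Psi(x_{m_p}-x_{k_p})\le o(1)$.

During the first $C\log k_p$ steps the average moves by $o(1)$. After dropping these steps, (4) lets us assume that $\|X_{\perp,j}\|\le(C_H+1)\gamma_jY_j$ throughout.

Choose $\theta$ with $1/\theta$ an integer and $(2+6H)\theta\le b/4$. By (6), there is an integer $R$ such that each subinterval $[k,m)$ has at most $\theta(m-k+\log k)$ indices $j$ with $\|X_{\perp,j}\|>R\gamma_j$. Take $Q,\varepsilon$ from Lemma 4.1.

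Apply (5) to the failure indicators minus $2\theta$. Almost surely, for all large $k$ and all $m>k$, at most $2\theta(m-k)+2\log k$ failures occur in $(k,m]$. Only countably many triples $(R_0,\theta,R)$ are involved, so one null set serves for all $x^\circ$.

*Step 1: intervals that avoid the bad set.* Suppose $[k,m)\subset\mathcal I_n$ and $x_j\notin\mathcal B_n$ for $k\le j<m$. If $\operatorname{err}(X_j)>\theta$ for such a $j$, then $j=k$, or $\|X_{\perp,j-1}\|>R\gamma_{j-1}$, or a failure occurs at $j$. There are at most $3\theta(m-k)+Cn$ such indices, and always $\operatorname{err}(X_j)\le2H$.

With $T=\sum_{j=k}^{m-1}\gamma_j\ge\gamma_k(m-k)/2$, we obtain from (6) that
$$\Big\|x_m-x_k-\sum_{j=k}^{m-1}\gamma_jf(x_j)\Big\|\le\gamma_k\big((2+6H)\theta(m-k)+Cn\big)\le\frac b2T+Cn2^{-n}.$$
Thus $e^T(x_m-x_k)\ge bT/2-Cn2^{-n}$ and $\|x_m-x_k\|\le2HT+Cn2^{-n}$. Consequently,
$$\Psi(x_m-x_k)\le Cn2^{-n}.\tag{A.1}$$

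*Step 2: arbitrary intervals.* Let $[k,m)\subset\mathcal I_n$, and cover $\mathcal B_n$ as in (9). Follow the path until its first visit to $\mathcal B_n$, at time $t$, and choose a covering ball containing $x_t$. Let $t'<m$ be the last time at which the path is in that ball. Repeat the procedure from time $t'+1$.

The piece before $t$ satisfies (A.1), and $\|x_{t'+1}-x_t\|\le Cn2^{-n}$. Each ball is used at most once. By subadditivity,
$$\Psi(x_m-x_k)\le Cn2^{-n}\big(1+\mathcal N_{\varepsilon,R_0+1}(2^{-n})\big).$$
Summing over the blocks that meet $[k_p,m_p)$ bounds $\Psi(x_{m_p}-x_{k_p})$ by the tail of a convergent series. ∎

## APPENDIX B
## PROOF OF LEMMA 4.4

*Step 1: localization.* As in Appendix A, the complement of $\bar J$ is covered by countably many balls $\mathbb B(x^\circ,r)$ for which $e^Tf\ge b>0$ on $\mathbb B(x^\circ,2r)$, with $e$ a unit vector. Fix such a ball and a time $k_0$. By Theorem 3.1 i), it suffices to show that almost no path converges while all steps $k\ge k_0$ are regular and all agents stay in the ball.

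Take a continuous $\vartheta:\mathbb R^l\to[0,1]$ that equals $1$ on the ball and vanishes off its double. Replace $f_i$ by $\vartheta f_i+(1-\vartheta)be$. The new functions are bounded by some $H\ge b$, are constant outside a bounded set, and satisfy $e^Tf\ge b$ everywhere.

They also satisfy the hypothesis of ii). Indeed, by the uniform continuity of $\vartheta$, a small ball with new oscillation above $\varepsilon$ has old oscillation above $\varepsilon/2$. Choose $R_0$ so large that the new functions are constant outside $\mathbb B(0,R_0-1)$.

From now on, $X_k$ is the free recursion for the new functions. It starts from the actual $X_{k_0}$ if all agents are then in the ball, and from $\mathbf 1\otimes x^\circ$ otherwise. We must show that the event $\mathcal C=\{x_k\text{ converges}\}$ is null. By (4), $\|X_{\perp,k}\|\le C_1\gamma_kY_k$ after a deterministic time.

*Step 2: constants.* The variables $T_k=H+s|e^T\bar\xi_{k+1}|$ are independent copies of one variable $T$. Let $p_0=P(se^T\bar\xi_1\ge H+4)>0$. Choose $0<\mu\le1\le\lambda$ with
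$$\frac\mu2E[T^2\exp T]\le\frac b8,\qquad p_0(\exp\lambda-1)\exp(-2)\ge2H .$$
Put
$$K_0=\frac{(E\exp(2\lambda T))^{1/2}}{E\exp(-\lambda T)},\qquad R'=\Big(\frac R{C_1}-1\Big)(1-\sqrt{\rho_1}),\qquad q_i=P\big(\|\xi_1\|>R'\rho_1^{-i/2}\big).$$
Since Gaussian tails make $q_i$ decay doubly exponentially, we can choose $R$ large and $\theta\le b/2$ small so that
$$K_0\sqrt{P(T>R)}+K_0\sqrt\theta+\sum_{i\ge0}K_0^{i+2}\sqrt{q_i}\le\frac b{32H}.\tag{B.1}$$

Take $Q,\varepsilon$ from Lemma 4.1. Choose $\beta>0$ so that $\beta'=2\beta(8Q+2R+2)$ satisfies $\lambda\beta'\le\mu/2$. Below, $n\to\infty$ along the scales given by Lemma 4.3.

*Step 3: a scale function.* Let $\gamma$ be the first step size in $\mathcal I_n$, and put $y_k=e^Tx_k/\gamma$. Let $\mathcal S$ and $\mathcal S^+$ be the closed $R$- and $(R+1)$-neighborhoods of $e^T\mathcal B_n/\gamma$. Define
$$w(y)=\exp\sup_{y'\le y}\big(\lambda|\mathcal S^+\cap[y',y]|-\mu(y-y')\big),\qquad\phi(y)=\int_0^yw .$$
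Then $w\ge1$, and for $y<y'$,
$$\lambda|\mathcal S^+\cap[y,y']|-\mu(y'-y)\le\log\frac{w(y')}{w(y)}\le\lambda(y'-y).\tag{B.2}$$

Consider an interval of length $n$. By Lemma 4.3, the points of $e^T\mathcal B_n/\gamma$ within $R+1$ of it lie within $4Q$ of at most $2\beta n$ points. So $\mathcal S^+$ has measure at most $\beta'n$ in it, and at most $\beta'(t+n)$ in any interval of length $t$. Hence $w\le\exp(n/2)$.

By (9), $\mathcal S^+$ is covered by $O(n^2)$ intervals of bounded length. Moreover, $w>1$ only within distance $\lambda|\mathcal S^+|/\mu$ of $\mathcal S^+$. Therefore
$$\gamma\int_{\mathbb R}(w-1)=O\big(n^4\exp(n/2)\,2^{-n}\big)\to0.\tag{B.3}$$

*Step 4: the drift.* By (B.2), for all real $y$ and $t$,
$$\phi(y+t)-\phi(y)\ge w(y)\Big(t-\frac\mu2t^2\exp|t|+I_{\{y\in\mathcal S,\ t\ge2\}}(\exp\lambda-1)\exp(-2)\Big).$$
The first two terms in the bracket bound $\int_0^t\exp(-\mu t')dt'$ from below. The last is the additional contribution of $1\le t'\le2$ when $[y,y+1]\subset\mathcal S^+$.

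For $k\in\mathcal I_n$, the increment $t_k=y_{k+1}-y_k$ satisfies $|t_k|\le T_k$ and $P(t_k\ge2\mid\mathcal F_k)\ge p_0$. Its conditional mean is always at least $-H$, and it is at least $b/4$ when $\operatorname{err}(X_k)\le\theta$. With $E_k=\{\operatorname{err}(X_k)>\theta,\ y_k\notin\mathcal S\}$, we obtain
$$E[\phi(y_{k+1})-\phi(y_k)\mid\mathcal F_k]\ge w(y_k)\big(b/8-2HI_{E_k}\big).\tag{B.4}$$

*Step 5: the exceptional event.* Let $j<k$ lie in $\mathcal I_n$, and let $E'\in\mathcal F_{j+1}$ satisfy $P(E'\mid\mathcal F_j)\le q$. By (B.2),
$$|\log w(y_k)-\log w(y_j)|\le\lambda\sum_{i=j}^{k-1}T_i.$$
Use the resulting upper bound on $w(y_k)$ with the Cauchy–Schwarz inequality, and then the lower bound. This gives
$$E[w(y_k)I_{E'}\mid\mathcal F_j]\le K_0^{k-j}\sqrt q\;E[w(y_k)\mid\mathcal F_j].\tag{B.5}$$

Suppose $[k-n^2-1,k]\subset\mathcal I_n$. If $E_k$ occurs and $T_{k-1}\le R$, then $x_{k-1}\notin\mathcal B_n$. So either a failure occurs at $k$, or $C_1Y_{k-1}>R$. In the latter case, $\|\xi_{k-1-i}\|>R'\rho_1^{-i/2}$ for some $i\ge0$.

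Apply (B.5) to the event $\{T_{k-1}>R\}$, to the failure at $k$, and to the noise events with $i<n^2$. The noise events with $i\ge n^2$ contribute at most $\exp(n/2)\sum_{i\ge n^2}q_i=o(1)$.

Fix $G\in\bigcup_j\mathcal F_j$. From (B.1), (B.4), and $w\ge1$, we conclude that, uniformly in these $k$,
$$E\big[I_G(\phi(y_{k+1})-\phi(y_k))\big]\ge\frac b{16}P(G)-o(1).\tag{B.6}$$

*Step 6: conclusion.* If $k_n=\min\mathcal I_n$, then A1 shows that $\mathcal I_n$ has at least $k_n-1$ elements and that $\gamma_0/\gamma\le k_n+1$. Since $k_n$ grows exponentially, (B.6) can be summed over an interval $[k,m)$ of $\lfloor\gamma_0/(2\gamma)\rfloor$ indices. Multiplying by $\gamma$ and using (B.3), we get
$$\liminf_n E\big[I_G\,e^T(x_m-x_k)\big]\ge\frac{b\gamma_0}{32}P(G).$$

On the other hand, $e^T(x_m-x_k)$ is the sum of a drift term bounded by $H\gamma_0/2$ and a noise term tending to zero in $L^2$. It tends to zero on $\mathcal C$. So the upper limit of the same expectation is at most $\frac12H\gamma_0P(G\setminus\mathcal C)$. Hence
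$$P(G\setminus\mathcal C)\ge\frac b{16H}P(G).$$
Approximating $\mathcal C$ by events $G\in\bigcup_j\mathcal F_j$ gives $P(\mathcal C)=0$. ∎

## APPENDIX C
## PROOF OF LEMMA 5.2

Put $C_1=(C_0+1)c/(1-\rho)$, and fix $d$ with
$$(C_0+1)(C_1+1)d\le\frac1{2N}.$$
This fixes $g$ and $A$. Put $\alpha=d^3/(4N)$ and $D=A(1+\sup|g|)+2$.

We take $b=\iota A$, where $0<\iota\le1/10$. The constants $\iota,\Gamma,R,K$ will be chosen in this order. Throughout, $k_0$ is large in terms of all of them.

Let $\ell_k=A\gamma_k$, and define $\zeta_k>0$ by $p(\zeta_k)=\ell_k$. The barrier at time $k$ lies near $z=-\zeta_k$. The sequence $\zeta_k$ decreases to zero, and
$$\zeta_k/\ell_k\sim Ka\log k.\tag{C.1}$$
For large $k$, the formula for $p$ also gives
$$|\ell_k\Theta'(z)-1|\le3\iota\qquad\text{when }|z+\zeta_k|\le2\iota\zeta_k.\tag{C.2}$$

*Step 1: a priori bounds.* Let $\xi'_k\in\mathbb R^N$ collect the first coordinates of the agents' noises, and let $\bar\xi'_k$ be their average. Let $\mathcal G$ be the event that
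$$\|\xi_k\|\le(\log k)^{2/3}\quad(k>k_0),\qquad\Big|\sum_{j=k}^{m-1}\gamma_js\bar\xi'_{j+1}\Big|\le\sum_{j=k}^{m-1}\gamma_j+\frac12\quad(m>k\ge k_0).$$
Apply (5) to $\frac{2\gamma_j}{s^2\gamma_k}(\pm s\bar\xi'_{j+1}-1)$. Together with Gaussian tail bounds, this shows that $P(\mathcal G)\to1$ as $k_0\to\infty$. All pathwise estimates below are made on $\mathcal G$.

When $|\bar z_k|\ge D-1$, the drift of the average $\bar z_k$ points towards zero and has size at least $\gamma_k$. Considering the last time at which $|\bar z_k|<D-1$, we obtain $|\bar z_k|\le D-\frac12+o(1)$.

For $k>k_0$, introduce the positions before the latest noise is added:
$$(\tilde z_{i,k},\tilde r_{i,k})=x_{i,k}-\ell_{k-1}d^2\xi_{i,k}.$$
They are $\mathcal F_{k-1}$-measurable. Define $q_k\in\mathbb R$ and $Z_k\perp\mathbf 1$ by
$$(\tilde z_{i,k})_{i}=q_k\mathbf 1+\ell_k(dh_k+Z_k).$$
Then $|q_k|\le D$.

Put $g_{i,k}=g(\Theta(z_{i,k}))\vartheta(\|r_{i,k}\|/p(z_{i,k}))$. Almost surely $z_{i,k}\ne0$, and the recursion reads
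$$\frac{q_{k+1}-q_k}{\ell_k}=\frac1N\Big(\frac{\ell_{k-1}}{\ell_k}d^2\mathbf 1^T\xi'_k+g_{1,k}-g_{2,k}\Big)+\iota-\frac{\bar z_k}A,\tag{C.3}$$
$$\begin{aligned}\frac{\ell_{k+1}}{\ell_k}(dh_{k+1}+Z_{k+1})=\Big(I-\frac{\mathbf 1\mathbf 1^T}N\Big)\Big[&(W(k)-\gamma_kI)\Big(dh_k+Z_k+\frac{\ell_{k-1}}{\ell_k}d^2\xi'_k\Big)\\&+(u_ig_{i,k})_i\Big].\end{aligned}\tag{C.4}$$

Define $S_{k_0+1}=\|Z_{k_0+1}\|=O(1)$ and
$$S_{k+1}=\rho S_k+d^2\|\xi'_k\|+|g_{1,k}-d|+|g_{2,k}-d|+d^2 .$$
Then $S_k=O((\log k)^{2/3})$. We claim that
$$\|Z_k\|\le cS_k.\tag{C.5}$$
Suppose this holds up to time $k$. In (C.4), replacing the ratios of the $\ell$'s by $1$ and deleting $\gamma_kI$ causes an error $o(1)\le d^2$. Hence $\|Z_{k+1}-W(k)Z_k\|\le S_{k+1}-\rho S_k$. Iterating and using (2) proves (C.5) at time $k+1$.

In particular, $\ell_kS_k$, $z_{i,k}-q_k$, and $q_{k+1}-q_k$ are all $o(\zeta_k)$.

*Step 2: a Lyapunov function.* Put $\psi_k(r)=(\|r\|^2+R^2\ell_k^2)^{1/2}$ and $\Lambda_k=\Lambda'_k+\Lambda''_k$, where
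$$\Lambda'_k=q_k+\ell_k\Big(-2\sin\Theta(q_k)+C_1d^2S_k+\frac{d^3}{2N}\|h_{k-1}\|^2\Big),\qquad\Lambda''_k=\sum_i\psi_k(\tilde r_{i,k}).$$
Let $C_2$ denote a sufficiently large constant that does not depend on $\iota,\Gamma,R,K$. By (C.3) and the recursion for $S_k$,
$$\Lambda'_{k+1}-\Lambda'_k\le C_2\ell_k(1+\|\xi_k\|).\tag{C.6}$$

Let $E_k$ be the event that $\|r_{i,k}\|\ge\max\{R\ell_k,p(z_{i,k})\}$ for some $i$. Write $f^\perp$ for the second component of (13). Then
$$\tilde r_{i,k+1}=\sum_{j\ne i}\omega_{ij}(k)r_{j,k}+\omega_{ii}(k)\Big(r_{i,k}+\frac{\gamma_kf^\perp(x_{i,k})}{\omega_{ii}(k)}\Big).$$
The function $\psi_k$ is convex, its Hessian has norm at most $(R\ell_k)^{-1}$, and $\psi_{k+1}\le\psi_k$. Also, $\nabla\psi_k(r_{i,k})^Tf^\perp(x_{i,k})$ is nonpositive, and it is at most $-A\Gamma/2$ for an agent realizing $E_k$. Jensen's inequality, Taylor's inequality, and double stochasticity give
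$$\frac{\Lambda''_{k+1}-\Lambda''_k}{\ell_k}\le U''_k+\frac{N\Gamma^2}{2\eta R}-\frac\Gamma2I_{E_k},\tag{C.7}$$
where
$$U''_k=\frac1{\ell_k}\sum_i\big(\psi_k(r_{i,k})-\psi_k(\tilde r_{i,k})\big).$$
Here $|U''_k|\le2\sqrt N\|\xi_k\|$ and $E[U''_k\mid\mathcal F_{k-1}]\le2Nl/R$. By (C.6) and (C.7),
$$\Lambda_{k+1}-\Lambda_k\le o(\zeta_k).\tag{C.8}$$

Now choose $\iota$, $\Gamma$, and $R\ge1$ so that
$$C_2\iota(1+\sqrt{Nl})\le d^4,\qquad\Gamma=2C_2(1+\sqrt{Nl})+2,\qquad\frac{N\Gamma^2}{2\eta R}+\frac{2Nl}R\le\alpha .$$
We require $K$ to be so large that $p(z)\le\iota|z|/(4N)$ for $|z|\le2D$.

*Step 3: the drift in the barrier.* We define $U'_k$ in the two cases below, which are distinguished by an $\mathcal F_{k-1}$-measurable condition. Put
$$U_k=U'_k+U''_k-E[U'_k+U''_k\mid\mathcal F_{k-1}].$$
We show that
$$\Lambda_{k+1}-\Lambda_k\le\ell_k(U_k-\alpha)\qquad\text{whenever }-\zeta_k\le\Lambda_k\le-(1-\iota)\zeta_k.\tag{C.9}$$

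*Case 1: $q_k\ge-(1+\iota)\zeta_k$.* Take $y,\Delta,V$ from Lemma 5.1, with $\varphi=\Theta(q_k)$, $Z=Z_k$, and $\xi=\xi'_k$. Define
$$U'_k=\Delta-2\sin(\varphi+\Delta)+2\sin\varphi+C_1d^2V+C_2\iota(1+\|\xi_k\|).$$

Assume the condition in (C.9). Since $q_k\le\Lambda_k+2\ell_k$, the points $q_k$, $q_{k+1}$, and $z_{i,k}$ all lie in the range of (C.2). In particular $p(z_{i,k})\ge\ell_k/2$, so the cutoffs $\vartheta$ equal $1$ outside $E_k$.

Put $\epsilon_k=\iota(1+\|Z_k\|+\|\xi_k\|)+I_{E_k}$. By (C.2), $\Theta(z_{i,k})=y_i+O(\epsilon_k)$. As $g$ is bounded and Lipschitz, $g_{i,k}=g(y_i)+O(\epsilon_k)$. Using (C.2), (C.3), and $\bar z_k=o(1)$, we get
$$\frac{q_{k+1}-q_k}{\ell_k}=\Delta+O(\epsilon_k),\qquad\Theta(q_{k+1})=\varphi+\Delta+O(\epsilon_k),$$
$$S_{k+1}-S_k=-(1-\rho)S_k+V+d^2+O(\epsilon_k).$$
The implied constants do not depend on $\iota,\Gamma,R,K$. Replacing $\ell_{k+1}$ by $\ell_k$ in $\Lambda'_{k+1}$ costs $o(\ell_k)$. With (C.5) and the definition of $C_1$, it follows that
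$$\begin{aligned}\frac{\Lambda'_{k+1}-\Lambda'_k}{\ell_k}\le{}&U'_k-(C_0+1)d^2\|Z_k\|+C_1d^4\\&+\frac{d^3}{2N}\big(\|h_k\|^2-\|h_{k-1}\|^2\big)+C_2\iota\|Z_k\|+C_2I_{E_k}.\end{aligned}$$

Lemma 5.1 gives
$$E[U'_k\mid\mathcal F_{k-1}]\le-\frac{d^3}Nu^Th_k+C_0d^2\|Z_k\|+(C_0+C_0C_1+1)d^4 .$$
Combining these two bounds with (11) and the choice of $d$, we obtain
$$\frac{\Lambda'_{k+1}-\Lambda'_k}{\ell_k}\le U'_k-E[U'_k\mid\mathcal F_{k-1}]-2\alpha+C_2I_{E_k}.$$
Adding (C.7) proves (C.9) in this case.

*Case 2: $q_k<-(1+\iota)\zeta_k$.* Define $U'_k=C_2(1+\|\xi_k\|)$, whose mean is at most $\Gamma/2-1$. If $\Lambda_k\ge-\zeta_k$, then
$$\sum_i\|r_{i,k}\|\ge\Lambda''_k-o(\zeta_k)\ge|q_k|-\zeta_k-o(\zeta_k)\ge\iota|q_k|/2 .$$
For $l=1$ this is impossible. For $l\geq2$, some agent has $\|r_{i,k}\|\ge\iota|q_k|/(2N)$. This is at least $R\ell_k$ by (C.1). It is also at least $p(z_{i,k})$, because $|z_{i,k}|\le2|q_k|\le2D$.

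So $E_k$ occurs. Adding (C.6) and (C.7) gives $\Lambda_{k+1}-\Lambda_k\le\ell_k(U_k-1+\alpha)$, which implies (C.9).

*Step 4: the barrier is not crossed.* The $U_k$ are martingale differences defined on the whole probability space. They satisfy $|U_k|\le C(1+\|\xi_k\|)$ with $C$ independent of $K$. Hence there is $\lambda>0$, independent of $K$, such that
$$E[\exp(t(U_k-\alpha))\mid\mathcal F_{k-1}]\le1\qquad(0\le t\le\lambda).$$
Increase $K$ so that $\lambda\iota Ka\ge5$. By (5), except with probability at most $\sum_{j>k_0}j^{-2}$,
$$\lambda\sum_{k=j}^{m-1}\frac{\ell_k}{\ell_j}(U_k-\alpha)<2\log j\qquad\text{for all }m>j>k_0.\tag{C.10}$$

Assume $\mathcal G$ and (C.10). Initially $\Lambda_{k_0+1}=-1+o(1)$. Suppose that $m$ is the first time with $\Lambda_m>-(1-\iota)\zeta_m$. Let $j$ be the least index such that $\Lambda_k\ge-\zeta_k$ for all $j\le k\le m$.

By (C.8) and the monotonicity of $\zeta_k$, we have $\Lambda_j\le-(1-\iota/2)\zeta_j$. Hence $j<m$ and $\Lambda_m-\Lambda_j\ge\iota\zeta_j/2$. Summing (C.9) over $[j,m)$ and using (C.10) gives
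$$\frac{\lambda\iota\zeta_j}{2\ell_j}<2\log j .$$
This contradicts (C.1) and the choice of $K$.

Therefore $\Lambda_k<0$ for all $k>k_0$. It follows that $q_k\le2\ell_k$ and $\|\tilde r_{i,k}\|\le|q_k|+2\ell_k$. Together with $|q_k|\le D$ and Step 1, these bounds prove (14). ∎
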